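# A Short Proof of the Stall Duration Tail Bound for CDN-based Video Streaming with M/G/1 Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabbasi et al. bounded the stall duration tail probability (SDTP) of a video whose first segments come from a CDN cache and whose other segments are relayed from an origin server. They model the waiting time at every stream as that of an M/G/1 queue. Their proof uses the Pollaczek–Khinchine transform and an explicit solution of the relay recursion. In this paper, we give a self-contained proof that needs neither, in the same model and for the same range of parameters. It follows one number, the best constant in an exponential tail bound, through the recursions that define the system, and it yields smaller constants. The statement printed in the 2018 arXiv version is false as it stands. We prove it with its misprints corrected and with fully cached requests not counted as arrivals at the origin. We also show that the M/G/1 assumption cannot be dropped at the relay, and give a bound with a different constant that holds without it.

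## I. Introduction

Content distribution networks (CDNs) shorten the delivery of a video by keeping part of it close to the viewer. Playback stalls whenever a segment arrives late. A natural measure of quality is therefore the stall duration tail probability $\Pr(\Gamma^{(i)}\ge\sigma)$, where $\Gamma^{(i)}$ is the total stall time of a request for video $i$.

The FastTrack framework of Alabbasi, Aggarwal, Lan, Xiang, Ra and Chen [1] minimizes an upper bound on this probability. That bound is their main theorem [1, Theorem 1]. Its proof takes the transform of each waiting time from the Pollaczek–Khinchine formula. It then expands the relay and playback recursions into maxima of sums, computes the transform of every sum, and applies Markov's inequality.

Our observation is that the transforms of the waiting and download times are never needed. It is enough to know the least $C$ for which $\Pr(X\ge x)\le Ce^{-tx}$ for all $x$. This constant behaves like a moment generating function under maxima and independent sums. Unlike a moment generating function, it also stays at most $1$ when $X$ is replaced by $\max(X,0)$. Short inductions then handle both the queues and the relay.

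Our contributions are the following.

- We prove the bound of [1] from first principles in the M/G/1 model of that paper. The statement needs a counting convention (Section III-B) and the correction of misprints (Section V-B). Neither restricts the system.
- The same proof gives a stronger bound, which contains no Pollaczek–Khinchine factor.
- Separately, we show that the bound of [1] can fail if the M/G/1 waiting time at the relay is replaced by the actual backlog, and we prove a substitute for that case.

Section II reviews earlier work and Section III sets up the model. Section IV treats the download and play times, and Section V derives the theorem. Section VI concludes. The appendices contain the substitute bound and the counterexamples, and the main proof does not use them.

## II. Related Work

Tail latency under probabilistic scheduling was bounded in [2] by combining Markov's inequality with the Pollaczek–Khinchine formula. This transform method was applied to stall durations in [3] (see also [4, Section 6.4]), to CDNs in [1], and to CDNs with edge caches in [5]. We know of no proof of the theorem of [1] by another method. From [1], [3] we keep the union bound over late segments and the averaging over scheduling decisions. All references to [1] are to the arXiv version of July 2018.

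The tools used here are classical. Lemma 2 is Kingman's bound [6], and the inductive proof we include is also his [7]. It was extended to Markov-modulated inputs in [8]. The rules in Lemma 1 are standard, and passing exponential tail bounds from node to node is the idea behind the calculus of Yaron and Sidi [9]. Ciucu and Mehri [10] extend Kingman's method to tandems with independent service times, which is the closest work to Appendix A. Our contribution is to show that these tools replace the transform calculations of [1] and improve their result.

## III. System Model

### A. System Description

Video $i$ has $L_i$ segments, each playing for $\tau$ seconds, and the start-up delay is $d_s$. Cache server $j$ holds the first $L_{j,i}$ segments and sends them over a *cache stream*, labelled $e$. The other segments pass through an *origin stream* $d$ and then through the *relay stream* $\bar d$ paired with it.

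Each stream serves in order of arrival. Segment service times are independent and shifted exponential, with a rate $\alpha$ and a shift $\eta\ge0$ that depend on the stream. For $0<t<\alpha$, their moment generating function is

$$M=\frac{\alpha e^{\eta t}}{\alpha-t}>1. \tag{1}$$

### B. Queuing Model and Two-stage Probabilistic Scheduling

Requests for the videos form independent Poisson processes with rates $\lambda_i>0$. A request for video $i$ picks server $j$ with probability $\pi_{i,j}$. It then picks cache stream $\nu$ with probability $p_{i,j,\nu}$ and, independently, origin–relay pair $\beta$ with probability $q_{i,j,\beta}$. We call $(j,\nu,\beta)$ its *route*, and write the average over routes as

$$\langle F\rangle=\sum_j\pi_{i,j}\sum_\nu p_{i,j,\nu}\sum_\beta q_{i,j,\beta}\,F(j,\nu,\beta).$$

Fix $i$, a parameter $t=t_i$, and a route of positive probability. Put

$$L=L_i,\qquad \ell=L_{j,i},\qquad n=L-\ell,\qquad a=M_d,\qquad b=M_{\bar d},\qquad c=M_e .$$

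If $n=0$, all terms involving $d$ and $\bar d$ are omitted.

Requests for video $f$ bring $L_{j,f}$ segments to stream $e$, at rate $\lambda_f\pi_{f,j}p_{f,j,\nu}$. They bring $L_f-L_{j,f}$ segments to $d$ and $\bar d$, at rate $\lambda_f\pi_{f,j}q_{f,j,\beta}$. For each stream, let $\Lambda$ be the total arrival rate, $N$ the number of segments of a typical arrival, and $S$ their total service time. Set

$$B=\mathbb E[e^{tS}]=\mathbb E[M^N],\qquad \rho=\Lambda\,\mathbb E[S].$$

Subscripts identify the stream when needed. As in [1], every stream is required to satisfy

$$\rho<1,\qquad 0<t<\alpha,\qquad \Lambda(B-1)<t. \tag{2}$$

*Counting convention.* A request whose video is fully cached is not counted as an arrival at $d$ or $\bar d$, so $N\ge1$ there. Such a request brings no work to these streams. Leaving it out therefore changes neither the waiting times nor (2).

*M/G/1 assumption.* As in [1], each of the waiting times $W_e,W_d,W_{\bar d}$ has the steady-state law of the M/G/1 queue with that stream's $\Lambda$ and $S$. This is the limit law of

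$$W^{0}=0,\qquad W^{m+1}=(W^{m}+S_m-A_m)^+, \tag{3}$$

where $x^+=\max(x,0)$, the $S_m$ are copies of $S$, the $A_m$ are exponential with rate $\Lambda$, and all are independent. The three waiting times may depend on one another. The request's own service times are independent of the triple.

For $e$ and $d$ this assumption is exact. For $\bar d$, it is supported in [1, Lemma 1] by the claim that the origin stream has Poisson output. That claim fails when $\eta_d>0$, since departures are then at least $\eta_d$ apart (see also [11]). We therefore treat the law of $W_{\bar d}$ as part of the model. This cannot be avoided, because the theorem is otherwise false (Appendix B, Example 4).

## IV. Download and Play Times of the Segments

For a real random variable $X$, define its *tail constant*

$$C(X)=\sup_{x\in\mathbb R}\,e^{tx}\Pr(X\ge x).$$

**Lemma 1.** *For real random variables $X$ and $Y$:*

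*(i) $C(\max(X,Y))\le C(X)+C(Y)$;*

*(ii) $C(X+Y)\le C(X)\,\mathbb E[e^{tY}]$ if $X$ and $Y$ are independent;*

*(iii) $C(X^+)\le\max(1,C(X))$.*

*Proof.* Part (i) is the union bound. For (ii), conditioning on $Y$ gives $\Pr(X+Y\ge x)\le \mathbb E[C(X)e^{-t(x-Y)}]$. For (iii), $X^+$ and $X$ have the same tail at $x>0$, and $e^{tx}\le1$ at $x\le0$. ∎

### A. Waiting Times

**Lemma 2** (Kingman). *Under (2), each of $W_e,W_d,W_{\bar d}$ has tail constant at most $1$.*

*Proof.* By (2), $\mathbb E[e^{t(S_m-A_m)}]=B\Lambda/(\Lambda+t)<1$. Since $C(W^0)=1$, rules (ii) and (iii) applied to (3) give $C(W^m)\le1$ for all $m$. The bound $\Pr(W^m\ge x)\le e^{-tx}$ passes to the limit law at its continuity points, and hence at all points by monotonicity. ∎

### B. Download Times

Time is measured from the arrival of the request. Let $Y^e_k,Y^d_k,Y^{\bar d}_k$ be its successive service times at the three streams. Cached segment $v\le\ell$ is downloaded at time $D_v$, and the $k$-th uncached segment leaves the origin stream at time $E_k$, where

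$$D_v=W_e+Y^e_1+\dots+Y^e_v,\qquad E_k=W_d+Y^d_1+\dots+Y^d_k. \tag{4}$$

The relay starts a segment once it is free and has received that segment. Thus segment $\ell+k$ is downloaded at time $D_{\ell+k}=R_k$ for $1\le k\le n$, where

$$R_0=W_{\bar d},\qquad R_k=\max(R_{k-1},E_k)+Y^{\bar d}_k. \tag{5}$$

Put $\gamma=a/b$ and $g_k=1+\gamma+\dots+\gamma^{k-1}$, with $g_0=0$.

**Lemma 3.** *Under (2), $C(D_v)\le h_v$ for $1\le v\le L$, where*

$$h_v=c^v\quad(1\le v\le\ell),\qquad h_{\ell+k}=b^k(1+a\,g_k)\quad(1\le k\le n). \tag{6}$$

*Proof.* Lemma 2 and rule (ii) give $C(D_v)\le c^v$ for $v\le \ell$, $C(E_k)\le a^k$, and $C(R_0)\le1$. Applying rules (i) and (ii) to (5), we get by induction

$$C(R_k)\le b\left(b^{k-1}(1+a\,g_{k-1})+a^k\right)=b^k(1+a\,g_k).\qquad∎$$

### C. Play Times

The segments start playing at times $T_1=\max(d_s,D_1)$ and $T_v=\max(T_{v-1}+\tau,D_v)$. Without stalls, segment $v$ would start at $u_v=d_s+(v-1)\tau$. The stall duration is $\Gamma=T_L-u_L$. Since $T_v-u_v=\max(T_{v-1}-u_{v-1},\,D_v-u_v)$, we have

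$$\Gamma=\max(0,\;D_1-u_1,\;\dots,\;D_L-u_L). \tag{7}$$

## V. Stall Duration Tail Probability

### A. The Bound

The following quantities from [1] are needed only to state the result. For each stream let

$$Q=\frac{(1-\rho)\,t\,B}{t-\Lambda(B-1)}.$$

The per-segment constants of [1] are

$$H_v=Q_e\,c^v\quad(1\le v\le\ell),\qquad H_{\ell+k}=b^k(Q_{\bar d}+Q_d\,g_k)\quad(1\le k\le n), \tag{8}$$

and its closed-form terms are

$$
\begin{aligned}
\delta_1&=Q_e\,c\,\frac{c^\ell-1}{c-1}=Q_e\sum_{v=1}^{\ell}c^v,\\
\delta_2&=Q_{\bar d}\,n\,b^n,\\
\delta_3&=Q_d\,\gamma^{\ell+1}a^{-(\ell+1)}b^{L+1}=Q_d\,b^n,\\
\delta_4&=\frac{\gamma^n-n}{\gamma-1}+\frac{\gamma(\gamma^{n-1}-1)}{(\gamma-1)^2}=\sum_{k=1}^n\frac{\gamma^k-1}{\gamma-1}=\sum_{k=1}^n g_k .
\end{aligned}\tag{9}
$$

When $\gamma=1$, the last sum defines $\delta_4$.

**Theorem 1.** *In the model of Section III, suppose that (2) holds on every route used by video $i$. Then for every $\sigma>0$,*

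$$\Pr(\Gamma^{(i)}\ge\sigma)\le\Big\langle\sum_{v=1}^{L}e^{-t(\sigma+u_v)}\,h_v\Big\rangle \tag{10}$$

$$\le\Big\langle\sum_{v=1}^{L}e^{-t(\sigma+u_v)}\,H_v\Big\rangle \tag{11}$$

$$\le e^{-t(\sigma+d_s)}\,\big\langle\delta_1+\delta_2+\delta_3\delta_4\big\rangle. \tag{12}$$

*Proof.* Fix the route. By (7), $\Gamma\ge\sigma$ forces $D_v\ge\sigma+u_v$ for some $v$. By Lemma 3, the $v$-th of these events has probability at most $e^{-t(\sigma+u_v)}h_v$. Summing over $v$ and averaging over routes gives (10).

From $e^x\ge1+x$ we get $\Lambda(B-1)\ge\rho t$, so $Q\ge B\ge1$ for every stream. Also $Q_d\ge B_d=\mathbb E[a^N]\ge a$. Hence $h_v\le H_v$, which gives (11).

Finally, (12) follows from $u_v\ge d_s$, $b^k\le b^n$ and (9). ∎

### B. Relation to the Printed Statement

Theorem 1 of [1], once corrected, reads

$$\Pr(\Gamma^{(i)}\ge\sigma)\le e^{-t\sigma}+\Big\langle e^{(\widetilde\sigma-\overline\sigma)t}\,(\delta_1+\delta_2+\delta_3\delta_4)\Big\rangle, \tag{13}$$

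where $\overline\sigma=\sigma+d_s+(L-1)\tau$ and $\widetilde\sigma=(L-z+1)\tau$. Two points need explanation.

1. *The index $z$.* In the derivation in [1], $z=v+1$ is a summation index, and $e^{(\widetilde\sigma-\overline\sigma)t}=e^{-t(\sigma+u_v)}$. The printed theorem leaves $z$ free. If the factor is kept inside the sum over segments, the last term of (13) is (11). If it is taken outside at its largest value, $z=2$, that term is (12). A fixed $z\ge3$ gives a false statement (Appendix B, Example 1).
2. *The terms $\delta_3$ and $\delta_4$.* The theorem is printed with $\delta_3+\delta_4$, but the double sum evaluated in [1, Appendix B] equals $\delta_3\delta_4$. With the plus sign the statement is false (Example 2). The factor $a^{-(\ell+1)}$ in $\delta_3$ is also printed with the shift $\eta_{\bar d}$, where that appendix has $\eta_d$.

Thus Theorem 1 gives (13) under both valid readings of $z$, and shows that the term $e^{-t\sigma}$ is unnecessary for $\sigma>0$. For $\sigma\le0$, (13) is trivial.

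We note that [1] assigns the transform $Q$ to each waiting time, although $Q$ is the transform of the sojourn time, and assigns $Q_da^{k-1}$ to $E_k$. Our proof also applies if these formulas are taken as the definition of the model. Markov's inequality gives $C(X)\le\mathbb E[e^{tX}]$, so the induction in Lemma 3 yields $C(D_v)\le H_v$. The bounds (11) and (12) then follow without Lemma 2 or the counting convention.

## VI. Conclusion

In the M/G/1 model of [1], the corrected SDTP bound follows from three elementary rules for tail constants, applied to the recursions that define the system. No waiting-time transform is used, and the relay recursion is never solved. In the stronger bound (10), the arrival rates enter only through the range of admissible $t$.

## References

[1] A. Alabbasi, V. Aggarwal, T. Lan, Y. Xiang, M.-R. Ra, and Y.-F. R. Chen, "FastTrack: Minimizing stalls for CDN-based over-the-top video streaming systems," arXiv:1807.01147, July 2018.

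[2] V. Aggarwal, A. O. Al-Abbasi, J. Fan, and T. Lan, "Taming tail latency for erasure-coded, distributed storage systems," arXiv:1703.08337, 2017.

[3] A. O. Al-Abbasi and V. Aggarwal, "Video streaming in distributed erasure-coded storage systems: Stall duration analysis," arXiv:1703.08348, 2017.

[4] V. Aggarwal and T. Lan, "Modeling and optimization of latency in erasure-coded storage systems," arXiv:2005.10855, 2020.

[5] A. O. Al-Abbasi, V. Aggarwal, and M.-R. Ra, "Multi-tier caching analysis in CDN-based over-the-top video streaming systems," arXiv:1902.04067, 2019.

[6] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[7] J. F. C. Kingman, "Inequalities in the theory of queues," *J. Roy. Statist. Soc. Ser. B*, vol. 32, no. 1, 1970.

[8] Z. Liu, P. Nain, and D. Towsley, "Exponential bounds with applications to call admission," *J. ACM*, vol. 44, no. 3, 1997.

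[9] O. Yaron and M. Sidi, "Performance and stability of communication networks via robust exponential bounds," *IEEE/ACM Trans. Netw.*, vol. 1, no. 3, 1993.

[10] F. Ciucu and S. Mehri, "Poly-Exp bounds in tandem queues," arXiv:2304.10162, 2023.

[11] R. L. Disney, R. L. Farrell, and P. R. de Morais, "A characterization of M/G/1 queues with renewal departure processes," *Management Science*, vol. 19, no. 11, 1973.

## Appendix A. A Bound for the Actual Relay Backlog

Here we drop the M/G/1 assumption at $\bar d$. Instead, $W_{\bar d}$ is the actual backlog: the time from the arrival of a request until the relay has delivered all segments of earlier requests. Steady state means the limit law for a system started empty.

**Proposition 1.** *In this model, under (2) and for $\sigma>0$, inequality (10) holds with $h_{\ell+k}$ replaced by $b^k(K+a\,g_k)$, where*

$$K=\max\left(1,\ \frac{\Lambda_d\,J}{t-\Lambda_d(B_{\bar d}-1)}\right),\qquad J=a\,\mathbb E[b^Ng_N],$$

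*and $N$ is the number of segments of a typical arrival at $d$.*

*Proof.* If $C(R_0)\le K$ and $C(W_d)\le1$, the induction in Lemma 3 gives $C(R_k)\le b^k(K+a\,g_k)$. So it suffices to show that $C(W_{\bar d})\le K$.

Let $V^m$ be the backlog seen by the $m$-th arrival at $d$, with $V^0=0$, and suppose $C(V^m)\le K$. This arrival waits $W^m$ at $d$, and $C(W^m)\le1$ by the proof of Lemma 2. Its size $N$ is independent of $(V^m,W^m)$. Conditioning on $N$ therefore gives $C(R_N)\le KB_{\bar d}+J$.

Now $V^{m+1}=(R_N-A_m)^+$, with $A_m$ independent of $R_N$. Rules (ii) and (iii) give

$$C(V^{m+1})\le\max\left(1,\ \frac{\Lambda_d\,(KB_{\bar d}+J)}{\Lambda_d+t}\right)\le K.$$

The bound passes to the limit as in Lemma 2. ∎

## Appendix B. Counterexamples

All examples have one server and one stream of each type. We take $d_s=0$, $t=1$, all rates $\alpha=2$, and $\eta_e=\eta_{\bar d}=\ln2\le\eta_d$. Thus $b=c=4$ and $a=2e^{\eta_d}\ge4$.

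In Examples 1, 2 and 4 the cache is empty and there are two videos. Video 1 has one segment and rate $1/(4a)$. Video 2 has $m$ segments and rate $1/(4a^m)$. At both $d$ and $\bar d$ we then have $\rho\le\Lambda B\le1/2$ and $B\le2a$. Hence (2) holds and $Q_d,Q_{\bar d}\le4a$ for every $m$. Examples 2–4 use $z=2$.

**Example 1 (a fixed $z\ge3$).** Consider video 2 and let $\tau\to\infty$. The right side of (13) tends to $e^{-\sigma}$. But $\Gamma\ge D_1\ge\ln2$ always, so (13) fails at $\sigma=\ln2$.

**Example 2 ($\delta_3+\delta_4$ in place of $\delta_3\delta_4$).** Take $\eta_d=\ln8$ and $\tau=\ln(8/5)$, so that $a=16$ and $\gamma=4$. For video 2 we have $\delta_1+\delta_2+\delta_3+\delta_4=O(m4^m)$, with either shift in $\delta_3$. At $\sigma=m\ln5$, the printed bound therefore tends to $0$ as $m\to\infty$. But $\Gamma\ge E_m-m\tau\ge m\ln5$ always.

**Example 3 (no counting convention).** Take two videos of one segment each. Video 1 is uncached and has rate $1/(4a)$. Video 2 is cached and has rate $1/16$. If video 2 is counted at $d$ and $\bar d$, then $\Lambda(B-1)<1/4$ and $\Lambda>1/16$ there, so $B<5$ and $Q<7$. For video 1, the right side of (13) is then at most $57e^{-\sigma}$. But $\Gamma\ge\eta_d$ always, so (13) fails for $\sigma=\eta_d=5$.

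**Example 4 (the actual relay backlog).** Use the model of Appendix A with $\eta_d=\ln2$, so that $a=4$ and $\lambda_2=4^{-m-1}$. For video 1, (13) would give $C(\Gamma^{(1)})\le129$ for every $m$. We show that $C(\Gamma^{(1)})\to\infty$.

By (4) and (5), a request for video 2 needs time at least $G=\max_{1\le k\le m}Z_k$ to finish, where

$$Z_k=Y^d_1+\dots+Y^d_k+Y^{\bar d}_k+\dots+Y^{\bar d}_m .$$

With probability $1-e^{-\lambda_2}\ge\lambda_2/2$, such a request arrived in the unit of time before a given request for video 1. In that case $\Gamma^{(1)}\ge G-1$. Service times are independent of arrivals, so

$$C(\Gamma^{(1)})\ge\frac{\lambda_2}{2e}\,C(G). \tag{14}$$

Let $P_k$ be the probability measure with density $e^{Z_k}/4^{m+1}$. Under $P_k$ the service times remain independent. The $m+1$ summands of $Z_k$ have rate $1$, and the others keep rate $2$.

The differences $Z_{k+u}-Z_k$ and $Z_{k-u}-Z_k$, for $u\ge1$, then form two independent random walks with steps distributed as $\mathrm{Exp}(2)-\mathrm{Exp}(1)$. Each stays negative with probability at least $1/2$, the probability of not waiting in an M/M/1 queue with load $1/2$.

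Under $P_k$, the sum $Z_k$ has mean $\mu=(m+1)(1+\ln2)$ and variance $m+1$. Put $w=\sqrt{8(m+1)}$. By Chebyshev's inequality, the event that $k$ is the unique maximizer and $|G-\mu|\le w$ has $P_k$-probability at least $1/4-1/8$. These $m$ events are disjoint, so

$$
\begin{aligned}
\frac{m\,4^{m+1}}{8}&\le\mathbb E\big[e^G\,\mathbf 1_{|G-\mu|\le w}\big]\\
&\le e^{\mu-w}\Pr(G\ge\mu-w)+\int_{\mu-w}^{\mu+w}e^x\Pr(G\ge x)\,dx\;\le\;(2w+1)\,C(G).
\end{aligned}
$$

With (14), this gives $C(\Gamma^{(1)})\ge m/\big(16e(2w+1)\big)$, which tends to infinity with $m$.
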